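# Latent Factor Analysis in Short Panels: A Short Proof of the Optimality of the Likelihood Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortin, Gagliardini and Scaillet (2026) give conditions under which the likelihood ratio test for the number of factors in a short panel is asymptotically uniformly most powerful invariant. Their errors need not be Gaussian, spherical or cross-sectionally independent. We give a simpler proof of this theorem and of the limit theory behind it, under the same assumptions. Three projections of one matrix identity deliver the limit theory, without any expansion of the estimators. Optimality follows from a factorization of a moment generating function. The same argument also weakens the explicit sufficient condition for optimality.

**Keywords:** Factor analysis, invariant test, monotone likelihood ratio, quadratic forms, large $n$ and fixed $T$ asymptotics.

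## 1 Introduction

Factor analysis (FA) recovers latent factors from a panel with many units and few dates, even when the error variances change over time. Its classical tool for choosing the number of factors is the likelihood ratio (LR) test (Anderson and Rubin (1956), Anderson (2003)). Fortin, Gagliardini and Scaillet (FGS, 2026) study that test under heterogeneous, non-Gaussian and block-dependent errors. Their main theorem (their Proposition 4) gives inequalities under which the test is Asymptotically Uniformly Most Powerful Invariant (AUMPI). It rests on weighted chi-square limits under the null hypothesis and under weak-factor alternatives (their Propositions 1 and 3).

The proof in FGS, which is the only one we know, has two long parts. The first establishes root-$n$ consistency of the constrained estimators through a Lagrangian expansion and a bordered Hessian. It then follows the estimated eigenvectors through duplication matrices and a group of rotations. The second obtains a Monotone Likelihood Ratio (MLR) property from Faà di Bruno's formula, a recurrence for Bell polynomials, and a four-step comparison of recursive sequences.

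We draw on two strands of earlier work. The first concerns covariance structures. The view of an LR statistic as a squared projection goes back to Chernoff (1954); see Shapiro (1986) and Drton (2009). The idea that cross moments of loadings and errors can be absorbed in the factor part comes from the robustness theory of Anderson and Amemiya (1988) and Amemiya and Anderson (1990). The second strand concerns quadratic forms and stochastic orders. We rederive the chi-square series of Ruben (1962) and Kotz, Johnson and Boyd (1967). We separate a Gaussian vector into length and direction, as Yu (2009) does for gamma and negative binomial convolutions. We also use the classical link between log-concavity and the likelihood ratio order (Shaked and Shanthikumar (2007), Section 1.C).

This paper proves Propositions 1, 3 and 4 of FGS in full, without using any of their lemmas. (i) For the limit theory, we work with the residual covariance matrix and a projection that needs no choice of basis. A single argument covers the null and the local alternatives, and asks only for consistency of the estimators. (ii) For the MLR property, we show that two sequences are monotone: one is the moment sequence of a variable in $[0,1]$, and the other is a positive combination of nondecreasing sequences. No recurrence is needed. We keep from FGS the passage from their inequalities to the MLR property, and our negative binomial benchmark is implicit in their Lemma 4. Apart from textbook results, the only outside tool is a moment inequality of Whittle (1960).

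The paper is organized as follows. Section 2 presents the model and the test, and Section 3 the assumptions. Section 4 states the feasible limit theory. Section 5 covers local power and the main theorem. Section 6 concludes. Appendix A contains the proofs. Appendix B, on which they do not depend, weakens the sufficient condition of FGS.

## 2 Factor model and likelihood ratio test

The $T\times n$ data matrix $Y=[y_1:\cdots:y_n]$ satisfies
$$Y=\mu_y1_n'+F\beta'+\varepsilon. \tag{1}$$
The intercept $\mu_y$, the $T\times k$ factor matrix $F$ and the $n\times k$ loading matrix $\beta$ are non-random. We let $n\to\infty$ with $T$ fixed, and suppose that $df:=\frac12[(T-k)^2-T-k]\ge1$. We write $\|\cdot\|$ for the Frobenius norm, $\odot$ for the entrywise product and $C$ for a generic positive constant. The operator $\operatorname{diag}$ maps a matrix to the vector of its diagonal entries, and a vector to the corresponding diagonal matrix.

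Let $\tilde y_i=y_i-\bar y$ and $\hat V_y=\frac1n\sum_i\tilde y_i\tilde y_i'$. Let $\Theta$ be a compact set of pairs $\theta=(F,V_\varepsilon)$, with $V_\varepsilon$ diagonal and positive definite and $F'V_\varepsilon^{-1}F$ diagonal with decreasing entries. The FA estimator $(\hat F,\hat V_\varepsilon)$ maximizes $L(\theta;\hat V_y)$ over $\Theta$, where
$$L(\theta;V)=-\tfrac12\log\det(FF'+V_\varepsilon)-\tfrac12\operatorname{Tr}[V(FF'+V_\varepsilon)^{-1}].$$
As in FGS, the estimator is understood to satisfy the classical first-order conditions (Anderson (2003), Chapter 14) with probability approaching one (w.p.a. 1):

**(FA1)** $\operatorname{diag}(\hat V_y)=\operatorname{diag}(\hat F\hat F'+\hat V_\varepsilon)$.

**(FA2)** If $1+\hat\gamma_1\ge\dots\ge1+\hat\gamma_T$ are the eigenvalues of $\hat V_y\hat V_\varepsilon^{-1}$, the columns of $\hat F$ are eigenvectors for the first $k$ of them, and $\hat F'\hat V_\varepsilon^{-1}\hat F=\operatorname{diag}(\hat\gamma_1,\dots,\hat\gamma_k)$.

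The hypothesis $H_0(k)$ of $k$ factors is tested against the hypothesis $H_1(k)$ of more than $k$ factors with
$$LR(k)=-n\sum_{j>k}\log(1+\hat\gamma_j).$$

Put $\hat U=\hat V_\varepsilon^{-1/2}\hat F$, and let $\hat M$ be the orthogonal projection onto the orthogonal complement of its range. Define $U$ and $M$ likewise from the true parameters. The standardized residual covariance is
$$\hat S=\hat V_\varepsilon^{-1/2}\hat V_y\hat V_\varepsilon^{-1/2}-I_T-\hat U\hat U'.$$
By (FA2), subtracting $\hat U\hat U'$ removes the first $k$ terms of a spectral decomposition. Hence $\hat S=\hat M\hat S\hat M$, and the eigenvalues of $\hat S$ are $\hat\gamma_{k+1},\dots,\hat\gamma_T$ and $k$ zeros. By (FA1), $\operatorname{diag}(\hat S)=0$. In particular $\sum_{j>k}\hat\gamma_j=0$, so that
$$LR(k)=n\sum_{j>k}[\hat\gamma_j-\log(1+\hat\gamma_j)]. \tag{2}$$

We give the symmetric $T\times T$ matrices the inner product $\langle A,A_1\rangle=\frac12\operatorname{Tr}(AA_1)$, with norm $|\cdot|$. Variances of random symmetric matrices are operators on this space, and $A\otimes A$ denotes the operator $\langle A,\cdot\rangle A$. Let $\Pi$ be the orthogonal projection onto
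$$\mathcal L=\{A:\ A=MAM,\ \operatorname{diag}(A)=0\}.$$
Then $\Pi$ annihilates diagonal matrices, and $\Pi A=\Pi(MAM)$. We have $\operatorname{diag}(M\operatorname{diag}(d)M)=(M\odot M)d$ for every vector $d$. So, if $M\odot M$ is invertible,
$$\Pi A=M[A-\operatorname{diag}(d)]M,\qquad d=(M\odot M)^{-1}\operatorname{diag}(MAM). \tag{3}$$
Indeed, this matrix lies in $\mathcal L$ and its difference from $A$ is orthogonal to $\mathcal L$. Thus $\Pi$ is continuous in $M$. The $T$ diagonal constraints are then independent, so $\dim\mathcal L=\frac12(T-k)(T-k+1)-T=df$. We define $\hat{\mathcal L}$ and $\hat\Pi$ from $\hat M$ in the same way, and note that $\hat S\in\hat{\mathcal L}$.

## 3 Regularity assumptions

**Assumption 1.** We have $\varepsilon=V_\varepsilon^{1/2}W\Sigma^{1/2}$. The columns $w_i$ of $W$ are independent, with mean zero, variance $I_T$ and $E[w_{i,t}^8]\le C$. The matrix $\Sigma=(\sigma_{ij})$ is positive definite, with $|\sigma_{ij}|\le C$ and $\operatorname{Tr}(\Sigma)/n\to1$. It is block diagonal, with blocks $\Sigma_m$ on index sets $I_m$ of sizes $n_m$. For some $\delta\in[0,1]$,
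$$\max_{i\in I_m}\sum_j|\sigma_{ij}|\le Cn_m^\delta,\qquad \sum_mn_m^{2(1+\delta)}=o(n^2).$$

**Assumption 2.** The rows of $\beta$ are uniformly bounded, $\beta'1_n=0$ and $\beta'\beta/n$ is the identity.

**Assumption 3.** The matrix $F$ has rank $k$, and the diagonal entries of $F'V_\varepsilon^{-1}F$ are distinct. The true parameter is interior to $\Theta$. Up to column signs, it is the only point of $\Theta$ with covariance matrix $FF'+V_\varepsilon$. The matrix $M\odot M$ is invertible.

**Assumption 4.** The limits $D=\lim\frac1n\sum_i\sigma_{ii}^2V[w_iw_i']$ and $\kappa=\lim\frac1n\sum_{i\ne j}\sigma_{ij}^2$ exist. There are constants $\underline c>0$ and $\bar C\ge\max_i\sigma_{ii}$ such that $V[w_iw_i']\ge\underline cI$ for all but at most $n/(2\bar C)$ indices $i$.

**Assumption 5.** Under $H_1(k)$, let $V_y=\operatorname{plim}\hat V_y$. The function $L(\cdot\,;V_y)$ has a maximizer $(F^*,V_\varepsilon^*)$ on $\Theta$ that is unique up to column signs, and $V_y\neq F^*F^{*\prime}+V_\varepsilon^*$.

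Assumptions 1–4 regroup Assumptions 1–8 of FGS, and Assumption 5 is their Assumption 9. Their local identification condition involves the entrywise square of $V_\varepsilon^{1/2}MV_\varepsilon^{-1/2}$, which is similar to $M\odot M$. The normalization may make $F$ a convergent sequence in $n$. This changes nothing in the proofs.

## 4 Feasible asymptotic theory

Let $\Omega=D+\kappa I$, which is positive definite by Lemma 1 in Appendix A. Let $0<\mu_1\le\dots\le\mu_{df}$ be the eigenvalues of $\Pi\Omega\Pi$ on $\mathcal L$, with orthonormal eigenvectors $v_1,\dots,v_{df}$. Their estimates $\hat\mu_j$ are the ordered eigenvalues on $\hat{\mathcal L}$ of
$$\hat\Omega=\frac1n\sum_m\hat z_m\otimes\hat z_m,\qquad \hat z_m=\hat\Pi\Big(\sum_{i\in I_m}\hat V_\varepsilon^{-1/2}\tilde y_i\tilde y_i'\hat V_\varepsilon^{-1/2}\Big).$$

**Proposition 1.** *Let Assumptions 1–4 hold. Under $H_0(k)$, (a) $LR(k)\Rightarrow\sum_{j=1}^{df}\mu_j\chi_j^2(1)$, with independent summands, and (b) $\hat\mu_j\overset{p}{\to}\mu_j$. Under $H_1(k)$ and Assumption 5, (c) $LR(k)\ge Cn$ w.p.a. 1, and $\hat\mu_j=O_p(\frac1n\sum_mn_m^2)=o_p(n)$.*

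The LR test of level $\alpha$ rejects when $LR(k)$ exceeds the $(1-\alpha)$-quantile of $\sum_j\hat\mu_j\chi_j^2(1)$. That quantile is continuous and homogeneous in the weights. The test therefore has asymptotic size $\alpha$ and is consistent.

FGS state these results in coordinates. They choose $G$ such that the columns of $\tilde G=V_\varepsilon^{-1/2}G$ form an orthonormal basis of the range of $M$. With their normalization of $vech$, the map $A\mapsto vech(\tilde G'A\tilde G)$ is an isometry on $\{A:A=MAM\}$. It carries $\Pi$ to their projection $M_{\boldsymbol X}$, since both kernels are generated by the diagonal matrices. The same holds in the sample. Our weights, estimated weights and noncentrality parameters therefore coincide with theirs.

## 5 Local asymptotic power

### 5.1 Limit distribution under local alternatives

The local alternative $H_{1,loc}(k)$ adds a weak factor $F_{k+1}\beta_{loc}'$ to (1). The matrix $[\beta:\beta_{loc}]$ satisfies Assumption 2, and $n^{1/4}V_\varepsilon^{-1/2}F_{k+1}\to h$. In the notation of FGS, $h=\sqrt{c_{k+1}}\,\tilde G\xi_{k+1}$. Set $\lambda_j=\mu_j^{-1/2}\langle v_j,hh'\rangle$ and $\lambda=(\lambda_1,\dots,\lambda_{df})$.

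**Proposition 2.** *Let Assumptions 1–4 hold. Under $H_{1,loc}(k)$, and under $H_0(k)$ with $h=0$,*
$$LR(k)=n|\hat S|^2+o_p(1)\ \Rightarrow\ \sum_{j=1}^{df}\mu_j\chi_j^2(1,\lambda_j^2), \tag{4}$$
*with independent noncentral chi-square variables. Moreover, $\hat\mu_j\overset{p}{\to}\mu_j$.*

The last assertion shows that estimating the critical value does not affect local power.

### 5.2 AUMPI tests

FGS consider tests based on the coordinate vector $\hat W$ of $\sqrt n\hat S$ in an orthonormal basis of $\hat{\mathcal L}$. A test is invariant if it does not depend on that basis. Two vectors differ by an orthogonal transformation exactly when they have equal length. The invariant tests are thus the functions $\phi(\hat W'\hat W)=\phi(n|\hat S|^2)$ with values in $[0,1]$.

Let $f_\lambda$ be the density of the limit in (4). The LR test is AUMPI against a set $\bar H_{1,loc}(k)$ of local alternatives if, at each of them, its limiting power is at least $\int\phi f_\lambda$ for every measurable test $\phi$ with $\int\phi f_0\le\alpha$. By (4), these two integrals are the limiting power and size of any test equal to $\phi(n|\hat S|^2)+o_p(1)$ with $\phi$ almost everywhere continuous.

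Put $\nu_j=1-\mu_1/\mu_j$ and $\nu=\nu_{df}$, so that $0=\nu_1\le\dots\le\nu<1$. If $\nu>0$, put $\rho_j=\nu_j/\nu$. We use the convention $0^0=1$ and write $(a)_l=\Gamma(a+l)/\Gamma(a)$. For independent standard normal variables $X_j$, let
$$Q(\lambda)=\frac12\sum_{j=1}^{df}\big(\sqrt{\nu_j}X_j+\sqrt{1-\nu_j}\,\lambda_j\big)^2,\qquad c_l(\lambda)=\frac{E[Q(\lambda)^l]}{l!}.$$
The following is the main theorem of FGS.

**Proposition 3.** *Let Assumptions 1–4 hold.*

*(a) The LR test is AUMPI against any set $\bar H_{1,loc}(k)$ whose elements satisfy, for every $m\ge3$,*
$$\tau_m:=\sum_{j>l\ge0,\ j+l=m}\frac{j-l}{(df/2)_j\,(df/2)_l}\,\big[c_j(\lambda)c_l(0)-c_l(\lambda)c_j(0)\big]\ge0. \tag{5}$$

*(b) Inequalities (5) hold if $\nu=0$, in particular if $df=1$. For $df=2$, they hold if $\lambda_1^2+(1-\nu)\lambda_2^2\ge\nu$ and $(1-\nu)\lambda_2^2\ge\nu/2$. For $df\ge3$ and $\nu>0$, they hold if*
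$$\sum_{j=1}^{df}\rho_j^i(1-\nu_j)\lambda_j^2\ \ge\ \frac{\nu}{i+1}\Big(df-2-\sum_{j=2}^{df-1}\rho_j^{i+1}\Big)\qquad\text{for all }i\ge0. \tag{6}$$

Appendix B shows that the single inequality $\lambda_{df}^2\ge\mu_{df}/\mu_{df-1}-1$ is also sufficient, for any $df\ge2$.

## 6 Concluding remarks

The first-order conditions of FA place the residual covariance in a linear space whose projection is continuous in the estimates. The error in the estimated factor space enters that projection only through its square. This is why the limit theory of the LR test needs no distribution theory for the estimators. The explicit optimality conditions of FGS say that the logarithm of a ratio of two moment generating functions has nonnegative coefficients. Read in this way, they lead directly to the MLR property.

## Appendix A: Proofs

### Proofs of Propositions 1–3

**Proof of Propositions 1 and 2:** Steps (i)–(iii) treat $H_{1,loc}(k)$ and $H_0(k)$ together. Under $H_0(k)$, omit $F_{k+1}$ and $\beta_{loc}$ and set $h=0$. Step (iv) treats $H_1(k)$. Define
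$$\zeta_m=\sum_{i\in I_m}\big(V_\varepsilon^{-1/2}\varepsilon_i\varepsilon_i'V_\varepsilon^{-1/2}-\sigma_{ii}I_T\big),\qquad Z_n=\frac1{\sqrt n}\sum_m\zeta_m.$$

**Lemma 1.** *Under Assumptions 1 and 4, $\Omega$ is positive definite, $Z_n\Rightarrow N(0,\Omega)$ and $\frac1n\sum_m\zeta_m\otimes\zeta_m\overset{p}{\to}\Omega$.*

*(i) The sample covariance.* Let $B=[1_n:\beta:\beta_{loc}]$, so that $B'B=nI$. The largest eigenvalue of $\Sigma$ is at most $C\max_mn_m^\delta$. This is $o(\sqrt n)$, because $n_m^{4\delta}\le n_m^{2(1+\delta)}$. Hence
$$E\|\varepsilon B\|^2=\operatorname{Tr}(V_\varepsilon)\operatorname{Tr}(B'\Sigma B)=o(n^{3/2}), \tag{A.1}$$
and $\varepsilon B/n=o_p(n^{-1/4})$. Put $F_n=F+\varepsilon\beta/n$ and $a_n=F_{k+1}+\varepsilon\beta_{loc}/n$. Completing the square gives
$$\begin{aligned}\hat V_y&=F_nF_n'+a_na_n'+\varepsilon\varepsilon'/n-(\varepsilon B/n)(\varepsilon B/n)'\\&=F_nF_n'+\tfrac1n\operatorname{Tr}(\Sigma)V_\varepsilon+n^{-1/2}V_\varepsilon^{1/2}[Z_n+hh'+o_p(1)]V_\varepsilon^{1/2}.\end{aligned} \tag{A.2}$$
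Thus $\hat V_y\overset{p}{\to}FF'+V_\varepsilon$, and the criterion converges uniformly on the compact set $\Theta$. The limit criterion is maximal exactly where the fitted covariance equals $FF'+V_\varepsilon$. By Assumption 3, the estimator is consistent up to column signs. It follows that $\hat M\overset{p}{\to}M$, that $(\hat M\odot\hat M)^{-1}=O_p(1)$ and, by (3), that $\hat\Pi\overset{p}{\to}\Pi$.

Multiplying (A.2) on both sides by $\hat V_\varepsilon^{-1/2}$ yields
$$\hat S=U_nU_n'-\hat U\hat U'+\Lambda+n^{-1/2}E_n. \tag{A.3}$$
Here $\Lambda$ is diagonal, $U_n=\hat V_\varepsilon^{-1/2}F_n\overset{p}{\to}U$, and $E_n=Z_n+hh'+o_p(1)$.

*(ii) Three projections.* Let $K=\hat MU_n$, so that $K\overset{p}{\to}MU=0$. Apply to (A.3) the three maps $\hat\Pi$, $A\mapsto\operatorname{diag}(\hat MA\hat M)$ and $A\mapsto\hat MA$. Since $\hat S\in\hat{\mathcal L}$ and $\hat M\hat U=0$, we obtain
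$$\begin{aligned}\hat S&=\hat\Pi(KK')+n^{-1/2}\hat\Pi E_n,\\0&=\operatorname{diag}(KK')+(\hat M\odot\hat M)\operatorname{diag}(\Lambda)+O_p(n^{-1/2}),\\\hat S&=KU_n'+\hat M\Lambda+O_p(n^{-1/2}).\end{aligned}$$
These lines show in turn that $\hat S$, $\Lambda$ and $KU_n'$ are $O_p(\|K\|^2+n^{-1/2})$. The same bound holds for $K$, because $U$ has rank $k$. Since $K=o_p(1)$, the term $\|K\|^2$ can be absorbed on the left, and $K=O_p(n^{-1/2})$. The first line now reads
$$\sqrt n\,\hat S=\Pi(Z_n+hh')+o_p(1).$$
By Lemma 1, the coordinates of the right-hand side in the basis $(v_j)$ converge to independent $N(\sqrt{\mu_j}\lambda_j,\mu_j)$ variables. In particular $\hat\gamma_j=O_p(n^{-1/2})$ for $j>k$, so (2) gives $LR(k)=\frac n2\sum_{j>k}\hat\gamma_j^2+o_p(1)=n|\hat S|^2+o_p(1)$. This proves (4) and Proposition 1 (a).

*(iii) The estimated weights.* Let $b_i'$ be the $i$th row of $B$. Then
$$\hat M\hat V_\varepsilon^{-1/2}\tilde y_i=\hat M\hat V_\varepsilon^{-1/2}\varepsilon_i+Rb_i,\qquad R=\hat M\hat V_\varepsilon^{-1/2}[-\bar\varepsilon:F:F_{k+1}].$$
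The middle block of $R$ is $K+o_p(n^{-1/4})$, so $R=O_p(n^{-1/4})$. The matrix $H=\hat V_\varepsilon^{-1/2}V_\varepsilon^{1/2}$ is diagonal and tends to $I_T$ in probability. Since $\hat\Pi A=\hat\Pi(\hat MA\hat M)$ and $\hat\Pi(H^2)=0$,
$$\hat z_m=\hat\Pi(H\zeta_mH)+\eta_m,\qquad |\eta_m|\le C\|R\|\,\Big\|\sum_{i\in I_m}\varepsilon_ib_i'\Big\|+C\|R\|^2n_m.$$
Independence of the blocks gives $\sum_mE\|\sum_{i\in I_m}\varepsilon_ib_i'\|^2=E\|\varepsilon B\|^2$. By (A.1) and $\sum_mn_m^2=o(n^2)$, we get $\frac1n\sum_m|\eta_m|^2=o_p(1)$. Lemma 1 and the Cauchy–Schwarz inequality then give $\hat\Omega\overset{p}{\to}\Pi\Omega\Pi$. By continuity of eigenvalues, $\hat\mu_j\overset{p}{\to}\mu_j$.

*(iv) Global alternatives.* Equation (A.2), written with the true number of factors, shows that $\hat V_y$ has a positive definite limit $V_y$. By Assumption 5 and uniform convergence of the criterion,
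$$\hat S\overset{p}{\to}(V_\varepsilon^*)^{-1/2}(V_y-F^*F^{*\prime}-V_\varepsilon^*)(V_\varepsilon^*)^{-1/2}\neq0.$$
As $x-\log(1+x)>0$ for $x\neq0$, (2) shows that $LR(k)/n$ has a positive limit. Next, compactness of $\Theta$ gives
$$\hat\mu_j\le\frac1n\sum_m|\hat z_m|^2\le\frac Cn\sum_mn_m\sum_{i\in I_m}\|\tilde y_i\|^4.$$
Each $\varepsilon_{i,t}$ is a linear combination of the independent centered variables $w_{j,t}$, with a bounded sum of squared coefficients. Its fourth moment is therefore bounded, and so is $E\|\tilde y_i\|^4$. Markov's inequality completes the proof of Proposition 1 (c). ∎

**Proof of Proposition 3:** For $|u|\le1$, the moment generating function of $Q(\lambda)$ is
$$\Psi_\lambda(u)=\sum_{l\ge0}c_l(\lambda)u^l=\prod_{j=1}^{df}(1-\nu_ju)^{-1/2}\exp\Big\{\frac{(1-\nu_j)\lambda_j^2\,u}{2(1-\nu_ju)}\Big\}. \tag{A.4}$$

(a) Rescale so that $\mu_1=1$. For $s\ge0$ and $u=1/(1+2s)$, we have $1+2s\mu_j=\mu_j(1-\nu_ju)/u$. The Laplace transform of $f_\lambda$ is therefore
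$$\prod_j(1+2s\mu_j)^{-1/2}\exp\Big\{-\frac{s\mu_j\lambda_j^2}{1+2s\mu_j}\Big\}=u^{df/2}\,\Psi_\lambda(u)\prod_j\mu_j^{-1/2}e^{-\lambda_j^2/2}.$$
Now $u^{df/2+l}$ is the transform of the $\chi^2(df+2l)$ density, which is the $\chi^2(df)$ density times $(z/2)^l/(df/2)_l$. Hence $f_\lambda(z)/f_0(z)$ is a positive constant times $g_\lambda(z/2)/g_0(z/2)$, where
$$g_\lambda(x)=\sum_{l\ge0}\frac{c_l(\lambda)}{(df/2)_l}x^l.$$
These series are entire, and multiplying them gives
$$g_\lambda'g_0-g_\lambda g_0'=\sum_{m\ge1}\tau_mx^{m-1}.$$
For $m=1,2$, $\tau_m$ is a positive multiple of $c_m(\lambda)-c_m(0)$, which is nonnegative by (A.4). Under (5), the ratio $f_\lambda/f_0$ is thus nondecreasing. By the Neyman–Pearson lemma, rejecting above the $(1-\alpha)$-quantile of $f_0$ is most powerful against $f_\lambda$. By Proposition 2, the LR test attains that power in the limit, at every element of $\bar H_{1,loc}(k)$.

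(b) If $\nu=0$, then $c_j(0)=0$ for $j\ge1$, and (5) is immediate. Let $\nu>0$. It suffices to show that $c_l(\lambda)/c_l(0)$ is nondecreasing in $l$, since every bracket in (5) is then nonnegative. Put $r=\max\{df-1,2\}$ and
$$P(u)=(1-\nu u)^{-r/2}=\sum_{l\ge0}p_lu^l,\qquad p_l=\nu^l(r/2)_l/l!,$$
with $p_l=0$ for $l<0$.

*(i) The sequence $c_l(0)/p_l$ is nonincreasing.* Since $\nu_1=0$, the form $Q(0)$ involves only the last $r$ variables $X_j$. Let $N$ be their sum of squares, so that $\nu N/2$ has moment generating function $P$. Write $Q(0)=\omega\,\nu N/2$. The variable $\omega\in[0,1]$ depends only on the direction of this Gaussian vector, and is therefore independent of $N$. Hence $c_l(0)/p_l=E[\omega^l]$, which is nonincreasing.

*(ii) The sequence $c_l(\lambda)/p_l$ is nondecreasing.* By (A.4),
$$\log\frac{\Psi_\lambda(u)}{P(u)}=\sum_{i\ge0}\frac{\nu^i}{2}\Big[\sum_{j=1}^{df}\rho_j^i(1-\nu_j)\lambda_j^2-\frac{\nu}{i+1}\Big(r-\sum_{j=1}^{df}\rho_j^{i+1}\Big)\Big]u^{i+1}.$$
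As $\rho_1=0$ and $\rho_{df}=1$, the hypotheses for $df=2$ and for $df\ge3$ say exactly that all the square brackets are nonnegative. Exponentiating gives $\Psi_\lambda/P=\sum_ie_iu^i$ with $e_i\ge0$, and
$$\frac{c_l(\lambda)}{p_l}=\sum_{i\ge0}e_i\,\frac{p_{l-i}}{p_l}. \tag{A.5}$$
The ratio $p_{l-1}/p_l=l/[\nu(l-1+r/2)]$ is nondecreasing in $l\ge1$, because $r\ge2$. The ratio $p_{l-i}/p_l$ vanishes for $l<i$ and is a product of $i$ such ratios for $l\ge i$. So every term of (A.5) is nondecreasing in $l$.

Dividing the sequence in (ii) by the positive sequence in (i) completes the proof. ∎

### Proof of Lemma 1

The matrices $\zeta_m=\sum_{i,j\in I_m}\sigma_{ij}(w_iw_j'-1_{\{i=j\}}I_T)$ are centered and independent. For symmetric $A$,
$$\sqrt n\,\langle A,Z_n\rangle=\sum_i\sigma_{ii}\langle A,w_iw_i'-I_T\rangle+\sum_{i<j}\sigma_{ij}w_i'Aw_j.$$
All the summands are uncorrelated, and $V[w_i'Aw_j]=2|A|^2$ for $i\ne j$. Hence $V[Z_n]\to D+\kappa I=\Omega$.

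The exceptional indices in Assumption 4 contribute at most $1/2$ to $\frac1n\sum_i\sigma_{ii}$. By the Cauchy–Schwarz inequality, the others contribute at least $1/4+o(1)$ to $\frac1n\sum_i\sigma_{ii}^2$. Thus $\Omega\ge D\ge(\underline c/4)I$.

We use Theorem 2 of Whittle (1960) for fourth moments. If $x$ has independent centered entries with bounded eighth moments, then $E|x'Ax-E[x'Ax]|^4\le C\|A\|^4$, where $C$ depends only on the moment bound. Apply this with $A=\Sigma_m$ and $x_i=a'w_i$, for a fixed vector $a$. It bounds $E[(a'\zeta_ma)^4]$, and polarization gives
$$E|\zeta_m|^4\le C\|\Sigma_m\|^4\le Cn_m^{2(1+\delta)}.$$
By Assumption 1, $n^{-2}\sum_mE|\zeta_m|^4\to0$. This is Lyapunov's condition for $Z_n$. It also shows that the variance of $\frac1n\sum_m\zeta_m\otimes\zeta_m$, whose mean is $V[Z_n]$, tends to zero. ∎

## Appendix B: Additional theory

A benchmark closer to $\Psi_0$ gives a weaker sufficient condition.

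**Proposition 4.** *Let $df\ge2$ and $\nu>0$, and put $\rho=\rho_{df-1}$. Inequalities (5) hold if*
$$\sum_{j=1}^{df}\rho_j^i(1-\nu_j)\lambda_j^2\ \ge\ \frac{\nu}{i+1}(1-\rho^{i+1})\qquad\text{for all }i\ge0. \tag{B.1}$$
*In particular, they hold if $\lambda_{df}^2\ge\mu_{df}/\mu_{df-1}-1$.*

For $df=2$, (B.1) is the condition of Proposition 3 (b). For $df\ge3$, the right-hand side of (6) equals $\frac{\nu}{i+1}\sum_{j=2}^{df-1}(1-\rho_j^{i+1})$, and (B.1) keeps only the smallest of these $df-2$ terms. When the two largest weights coincide, the LR test is AUMPI against all local alternatives.

**Proof of Proposition 4:** We now take
$$P(u)=\sum_{l\ge0}p_lu^l=(1-u)^{-1}\prod_{j\le df-2}(1-\rho_ju)^{-1/2}.$$

(i) We show that the ratios $t_l=p_l/p_{l-1}$ are nonincreasing. This is an instance of the log-concavity of compound Poisson distribution functions (Cai and Willmot (2005)), and we prove it directly. The $p_l$ are partial sums of a nonnegative sequence, so $t_l\ge1$. Logarithmic differentiation gives $(1-u)P'/P=1+s_0-\sum_{i\ge1}s_iu^i$, where $s_0$ is a constant and $s_i=\frac12\sum_{j\le df-2}\rho_j^i(1-\rho_j)\ge0$ for $i\ge1$. Comparing coefficients,
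$$(l+1)(t_{l+1}-1)=s_0-\sum_{i\ge1}s_i\,p_{l-i}/p_l,\qquad l\ge0.$$
If $t_1\ge\dots\ge t_l$, then $p_{l-i}/p_l\ge p_{l-1-i}/p_{l-1}$ for all $i\ge1$. Hence $(l+1)(t_{l+1}-1)\le l(t_l-1)$, and so $t_{l+1}\le t_l$. By induction, $(t_l)$ is nonincreasing and each $p_{l-i}/p_l$ is nondecreasing in $l$.

(ii) Condition (B.1) says that $\log[\Psi_\lambda(u/\nu)/P(u)]$ has nonnegative coefficients. As in (A.5), $\nu^{-l}c_l(\lambda)/p_l$ is nondecreasing. On the other hand,
$$\frac{\Psi_0(u/\nu)}{P(u)}=\Big(1-\frac{(1-\rho)u}{1-\rho u}\Big)^{1/2}$$
has nonpositive coefficients after its constant term, because $\sqrt{1-x}$ does. The same convolution formula shows that $\nu^{-l}c_l(0)/p_l$ is nonincreasing. Thus $c_l(\lambda)/c_l(0)$ is nondecreasing, and (5) follows.

Finally, $1-\rho^{i+1}\le(i+1)(1-\rho)$. So (B.1) holds whenever $(1-\nu)\lambda_{df}^2\ge\nu-\nu_{df-1}$, which is the inequality $\lambda_{df}^2\ge\mu_{df}/\mu_{df-1}-1$. ∎
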